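# Readout selection separates the finite-horizon memory of noisy Gaussian and Cauchy reservoir networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservoir computer is often read through a small number $L$ of its $N$ neurons. When these are picked blindly from a noisy random recurrent network, memory capacity grows sublinearly with $L$. We ask how much memory the *best* $L$ neurons hold. We consider sigmoidal networks with neuronal noise, at any recurrent gain, run for $T=o(\log N)$ steps from a random state. First, for Gaussian weights, $L=N^{c+o(1)}$ and input variance $N^{-c+o(1)}$ with $0<c<1$, we determine the optimum up to an additive $o(1)$. For a single delay, one selected neuron is worth $2\log(N/L)$ blind ones. For the total capacity this gain is shared among delays by water-filling, and the optimal memory function has a sharp cutoff. Next, at fixed input variance, we prove that no $L$ neurons of a Gaussian network have capacity above $O(\log L+\log\log N)$. Finally, we show that this ceiling fails for Cauchy weights. These networks contain delay lines, and selection gives capacity at least $(2/\pi-o(1))L$ for $L<T$ with $L\le\log N/(3\log\log\log N)$.

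## I. Introduction

In reservoir computing, a fixed dynamical system is driven by a signal and only a linear readout is trained [1,2]. The standard example is a random recurrent neural network (RNN). Its memory capacity measures how many past inputs the readout can recover [3,4].

Readout connections are costly in hardware, so their number $L$ is often far below the network size $N$. Mean-field theories of memory first treated $L=O(1)$ [5]. Takasu and Aoyagi [6] extended the calculation to $L\sim\sqrt N$ and traced the sublinear growth of capacity to neuronal correlations. Their simulations showed the same behavior with heavy-tailed weights.

In these theories the readout neurons are fixed without looking at the network. A designer who can afford $L$ connections can also decide where to put them. This freedom has been explored numerically [7,8]. In particular, Chen et al. [8] found that selecting states helps in two structured physical reservoirs but hardly matters in a homogeneous RNN. We know of no earlier theory for the best subset of a random nonlinear RNN.

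The difficulty is that an optimizer seeks out atypical neurons. It may use those with an unusually strong signal, or combinations whose noise happens to cancel. Cavity calculations describe typical pairs of neurons [6,9], and the linear-equivalence theory of Refs. [10,11] gives the covariance matrix up to an $O(1)$ error in Frobenius norm. Neither controls all $\binom NL$ subsets at once.

Here we obtain such control rigorously, for noisy networks run for $o(\log N)$ steps. For Gaussian weights and weak input, we solve the selection problem asymptotically (Sec. IV). At fixed input variance, we prove a logarithmic ceiling for Gaussian weights (Sec. V) and show that Cauchy weights exceed it exponentially in a range of small $L$ (Sec. VI). The proofs are in the appendices.

## II. Model setup

We use the network of Ref. [6],

$$x(t)=J\phi(x(t-1))+u\,s(t)+\xi(t),\qquad t=1,\dots,T. \tag{1}$$

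The variables $J_{ij}\sim\mathcal N(0,g^2/N)$, $u_i\sim\mathcal N(0,1)$, $s(t)\sim\mathcal N(0,\sigma_s^2)$ and $\xi_i(t)\sim\mathcal N(0,\sigma_n^2)$ are independent. The constants $g>0$ and $\sigma_n>0$ are arbitrary but fixed, so the network may be chaotic.

The function $\phi$ is odd, $C^2$ and concave on $[0,\infty)$, with $0<\phi'\le1$, bounded $\phi''$ and $\phi(\pm\infty)=\pm1$. An example is $\tanh$. With $Z\sim\mathcal N(0,1)$, define the mean-field quantities [12]

$$K=\sigma_n^2+g^2\,\mathbb E\phi(\sqrt KZ)^2,\qquad \beta=\mathbb E\phi'(\sqrt KZ),\qquad q=g^2\beta^2. \tag{2}$$

The solution $K$ is unique because $\mathbb E\phi(\sqrt KZ)^2/K$ is nonincreasing. As in Ref. [6], integration by parts and the Cauchy–Schwarz inequality give $qK\le K-\sigma_n^2$, so $0<q<1$.

The initial state is $x(0)=\xi(0)\sim\mathcal N(0,KI)$, which we count as part of the noise. **Throughout, $T=o(\log N)$.** This includes the usual mean-field order of limits, in which $N\to\infty$ at any fixed $T$.

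Angular brackets denote the average over input and noise at fixed $J,u$. They replace the time average of Ref. [6]. "With high probability" (w.h.p.) refers to the draw of $J,u$ as $N\to\infty$.

## III. Memory capacity of selected neurons

Let $\hat s_d=s(T-d)/\sigma_s$ for $0\le d<T$. For a set $S$ of neurons, define

$$M_d(S)=1-\min_{\operatorname{supp}w\subset S}\big\langle(w\cdot x(T)-\hat s_d)^2\big\rangle,\qquad MC(S)=\sum_{d<T}M_d(S). \tag{3}$$

We study

$$MC^*(L)=\max_{|S|=L}MC(S). \tag{4}$$

The set may depend on $J$ and $u$, but the same set must serve every delay. Always $MC^*(L)\le\min(L,T)$ [3,4].

## IV. Theoretical analysis of readout selection

In this section the input is weak:

$$L=N^{c+o(1)},\qquad \sigma_s^2=N^{-c+o(1)},\qquad 0<c<1. \tag{5}$$

The main scaling of Ref. [6] has $c=1/2$. Write

$$\ell=\log(N/L),\qquad A_0=L\sigma_s^2/K,\qquad A=2\ell A_0 .$$

We first replace the network by a simpler one. Define vectors $z_d=(z_{id})_{i\le N}$ by $z_0=u$ and $z_{d+1}=\sqrt N\,Jv_d/g$, where $v_0,v_1,\dots$ is the Gram–Schmidt orthonormalization of $z_0,z_1,\dots$. The $z_{id}$ are independent standard Gaussians (Appendix A1). Consider the surrogate neurons

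$$x_i^\circ=\sigma_s\sum_{d<T}q^{d/2}z_{id}\,\hat s_d+\sqrt K\,\zeta_i , \tag{6}$$

with independent standard Gaussian noises $\zeta_i$. Linear regression gives their memory function,

$$M_d^\circ(S)=1-\big[(I+H)^{-1}\big]_{dd},\qquad H_{dd'}=\frac{\sigma_s^2}{K}\,q^{(d+d')/2}\sum_{i\in S}z_{id}z_{id'}. \tag{7}$$

**Theorem 1.** *Under (5) there is $\delta>0$ such that, w.h.p., $|M_d(S)-M_d^\circ(S)|\le N^{-\delta}$ simultaneously for all $d<T$ and all $S$ with $|S|\le L$.*

Thus no choice of $L$ neurons can profit from the noise correlations that the recurrent weights create.

For a set chosen blindly, $H$ is close to $A_0\operatorname{diag}(q^d)$, so

$$M_d=\frac{A_0q^d}{1+A_0q^d}+o(1). \tag{8}$$

This is the sum of the alternating series of Ref. [6]. For the best set we obtain a different law.

**Theorem 2.** *Assume (5). Let $\mu\in(0,1)$ be the unique solution of*

$$\sum_{d<T}q^{-d}\big(q^{d/2}/\mu-1\big)_+=A,\qquad\text{and put}\qquad M_d^*=\big(1-\mu q^{-d/2}\big)_+ . \tag{9}$$

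*The following hold with errors that tend to zero in probability.*

1. *For each delay, $\max_{|S|=L}M_d(S)=Aq^d/(1+Aq^d)+o(1)$.*
2. *$MC^*(L)=\sum_{d<T}M_d^*+o(1)$.*
3. *Every maximizer $S$ in (4) satisfies $\max_d|M_d(S)-M_d^*|=o(1)$.*

Comparison of part 1 with Eq. (8) shows that a selected neuron is worth $2\log(N/L)$ blind ones when only one delay matters. When all delays matter, they share this factor. The resulting allocation is the water-filling rule for mean-square error, familiar from communication theory [13]. The blind memory function has an exponential tail, whereas $M_d^*$ vanishes once $q^{d/2}\le\mu$.

The proof also gives an asymptotically optimal set without a combinatorial search. Split the neurons into $T$ pools of equal size. From pool $d$, take the $\lfloor p_dL\rfloor$ neurons with the largest $z_{id}$, where

$$p_d=\frac{q^{-d}}{A}\,\frac{M_d^*}{1-M_d^*},\qquad \sum_d p_d=1. \tag{10}$$

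**Corollary.** *Let $L=\lfloor\alpha\sqrt N\rfloor$ and $\sigma_s^2=\tilde\sigma_s^2/\sqrt N$ with $\alpha,\tilde\sigma_s>0$ fixed. If $\log\log N\ll T\ll\log N$, then w.h.p.*

$$MC^*(L)=\frac{\log\log N}{\log(1/q)}+O(1). \tag{11}$$

In this scaling the blind capacity stays bounded. Selection makes it diverge, but only doubly logarithmically.

## V. The selected memory of Gaussian RNNs is at most logarithmic

Strong input drives the neurons nonlinearly, and the surrogate (6) no longer applies. An upper bound of the same logarithmic form survives.

**Theorem 3.** *Fix $g,\sigma_n,\sigma_s>0$ and let $T=o(\log N)$. There is a constant $C$ such that, w.h.p., for all $1\le L\le N$,*

$$MC^*(L)\le\frac{\log L+\log\log N}{\log(1+\sigma_n^2/g^2)}+C. \tag{12}$$

The bound can improve on $MC^*\le T$ only for $L=N^{o(1)}$, which is the range needed below. It shows that $MC^*(L)\ge\varepsilon L$, for fixed $\varepsilon>0$, forces $L=O(\log\log N)$. On this time horizon, linear scaling would require a Gaussian reservoir of size doubly exponential in $L$.

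## VI. RNNs with Cauchy weights contain delay lines

Now let the $J_{ij}$ be independent with the Cauchy density [6,14]

$$p(J_{ij})=\frac1\pi\,\frac{\gamma/N}{(\gamma/N)^2+J_{ij}^2}. \tag{13}$$

The rest of the model is unchanged. In particular, the input weights remain Gaussian. The initial variance $K$ may now be any constant.

**Theorem 4.** *Fix $\gamma,\sigma_n,\sigma_s>0$. Suppose that $1\le L<T=o(\log N)$ and $L\le\log N/(3\log\log\log N)$. Then w.h.p. there is a set $S$ of $L$ neurons with $M_d(S)\ge2/\pi-o(1)$ uniformly for $1\le d\le L$. Hence*

$$(2/\pi-o(1))L\le MC^*(L)\le L. \tag{14}$$

The selected neurons lie on a path of large weights, along which the sign of the input advances one neuron per step. The constant $2/\pi$ is the squared correlation between a Gaussian variable and its sign. Feedforward structure is known to support memory [15], and saturation is known to protect it from noise [16]. Here such a structure occurs by chance and keeps working while the rest of the network acts on it.

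Take the largest allowed $L$ and $T=L+1$. The best $L$ neurons of a Cauchy network then have capacity of order $L$. By Theorem 3, those of a Gaussian network have capacity $O(\log L)$, whatever its fixed gain.

## VII. Discussion

Gaussian and Cauchy reservoirs behave alike in the blind-readout simulations of Ref. [6], yet selection separates them exponentially. With Gaussian weights, the strongest trace of an input exceeds the typical scale by a factor of at most order $\sqrt{\log N}$. This offsets only $O(\log\log N)$ steps of exponential decay. With Cauchy weights, rare paths avoid the decay altogether. The contrast agrees qualitatively with the one between homogeneous and structured reservoirs in Ref. [8], although the tasks differ. It also shows that independent, identically distributed weights can supply the useful structure.

The results have three main limits. We have not proved that they persist for $T\to\infty$ at fixed $N$, which is the stationary regime used in simulations. The proofs need $\sigma_n>0$. Finally, the statements are asymptotic and involve iterated logarithms, so they do not predict the gain at practical sizes.

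We do not claim that the constant in Eq. (12) or the range of $L$ in Theorem 4 is sharp. Selection with $L$ proportional to $N$, where noise cancellation may contribute, remains open.

## Appendix A: CAVITY ESTIMATES FOR GAUSSIAN NETWORKS

### 1. Notation and Gaussian tools

In Appendices A–C, $\sigma_s$ is bounded. An overline averages over the noise at fixed $J,u,s$. The symbols $\mathbb E$ and $\|\cdot\|_p$ refer to all randomness, and $C$ denotes constants independent of $N$ and $T$.

For deterministic $a$, write $X\prec a$ or $X=O_\prec(a)$ if $\|X\|_p\le N^{o(1)}a$ for every fixed $p$, uniformly in the indices. This relation is preserved by products, conditional expectations and maxima over polynomially many indices. It implies $|X|\le N^\varepsilon a$ with probability tending to one, for every $\varepsilon>0$. Note that $C^T=N^{o(1)}$.

We use the following standard facts about a standard Gaussian vector or matrix $G$.

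- **(G1)** $\|F-\mathbb EF\|_p\le C_p\big\||\nabla F|\big\|_p$ for $F=F(G)$, with $C_2=1$. If $F$ is 1-Lipschitz, then $P(F>\mathbb EF+r)\le e^{-r^2/2}$. Also $P(\|J\|>g(2+r))\le e^{-Nr^2/2}$ [17].
- **(G2)** For $\Gamma\succeq0$, $|G^\top\Gamma G-\operatorname{tr}\Gamma|\le2\|\Gamma\|_F\sqrt\tau+2\|\Gamma\|\tau$ with probability at least $1-2e^{-\tau}$ [18].
- **(G3)** If $v_1,v_2,\dots$ are orthonormal and each $v_k$ is determined by $Gv_1,\dots,Gv_{k-1}$ and variables independent of $G$, then the $Gv_k$ are independent standard Gaussians. This is the conditioning technique of Ref. [19]. It gives the law of the $z_{id}$ in Sec. IV.

For a 1-Lipschitz function $\varphi$, consider

$$x(t)=J\varphi(x(t-1))+f(t),\qquad x(0)=f(0). \tag{A1}$$

Changing $f$ to $f'$ changes each $x(t)$ by at most $B\max_t|f(t)-f'(t)|$, where $B=(1+\|J\|)^T\prec1$.

For Eq. (1), it follows that $x(t)$ and $\phi(x(t))$ are $\sqrt KB$-Lipschitz in the standardized noise. Moreover, $\overline{\phi(x(t))}=0$ when $s\equiv0$, because $\phi$ is odd. Thus, for unit $w$,

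$$\overline{(w\cdot(x-\bar x))^4}\le CB^4,\qquad \|\operatorname{Cov}_\xi\phi(x)\|\le KB^2,\qquad |\overline{\phi(x)}|\le B|u|\max_t|s(t)|. \tag{A2}$$

### 2. A cavity along an arbitrary direction

The usual cavity method removes a neuron [6,9]. We remove a direction instead. Let $f$ in (A1) be independent of $J$. For a fixed unit vector $w$, put

$$\Pi=I-ww^\top,\qquad j_w=J^\top w,\qquad Y_w=\max_{t\le T}|w\cdot x(t)|.$$

Let $x^w$ solve (A1) with $J,f$ replaced by $\Pi J,\Pi f$. It is independent of $j_w\sim\mathcal N(0,g^2I/N)$. For Eq. (1), it also obeys (A2).

**Lemma 1.** *We have $|x(t)-x^w(t)|\le BY_w$. There is a variable $\chi_w\ge0$, whose square is chi-squared with $2T$ degrees of freedom, such that*

$$|j_w\cdot v|\le g\chi_w|v|/\sqrt N$$

*for all $v$ in the span of $\varphi(x(t))$ and $\varphi(x^w(t))$, $0\le t<T$.*

*Proof.* The trajectory $x$ solves (A1) with matrix $\Pi J$ and drive $\Pi f(t)+(w\cdot x(t))w$. This gives the first claim.

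For the second, condition on $\Pi J$ and $f$. List the vectors $\varphi(x^w(t))$, followed by $\varphi(x(0)),\dots,\varphi(x(T-1))$. Each is determined by the inner products of $j_w$ with the earlier ones. Orthonormalize the list, inserting a new orthogonal direction whenever a vector depends linearly on its predecessors. By (G3), the $2T$ resulting coordinates of $j_w$ are independent $\mathcal N(0,g^2/N)$. Apply Cauchy–Schwarz. ∎

When $w$ is the $i$th coordinate vector, write $x^i$ for $x^w$. Then $j_w$ is the row $J_i$. If $|\varphi(x(t))|\prec\sqrt N$ and $f_i(t)\prec1$, Lemma 1 gives $Y_w\prec1$, and hence

$$|x(t)-x^i(t)|\prec1,\qquad J_i\cdot\big[\varphi(x(t))-\varphi(x^i(t))\big]\prec N^{-1/2}\quad(t<T). \tag{A3}$$

For Eq. (1) this yields

$$x_i(t)=\tilde x_i(t)+O_\prec(N^{-1/2}),\qquad \tilde x_i(t)=J_i\cdot\phi(x^i(t-1))+u_is(t)+\xi_i(t), \tag{A4}$$

where $x^i$ is independent of $J_i,u_i,\xi_i$.

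### 3. Statistics of two replicas

Let $s'$ be either $s$ or $s$ with one sign reversed. Let $x,x'$ be trajectories of the same network with inputs $s,s'$ and independent noises.

Put $\mathbf s_t=(s(t),s'(t))^\top$. For a $2\times2$ covariance $\Sigma$, let $\Phi(\Sigma)=\mathbb E\,\phi(X)\phi(X)^\top$ with $X\sim\mathcal N(0,\Sigma)$. Starting from $\Sigma_0=\hat\Sigma_0=KI$, define

$$\begin{aligned}\Sigma_t&=g^2\Phi(\Sigma_{t-1})+\mathbf s_t\mathbf s_t^\top+\sigma_n^2I,\\ \hat\Sigma_t&=\tfrac{g^2}{N}\operatorname{Gram}\big(\phi(x(t-1)),\phi(x'(t-1))\big)+\mathbf s_t\mathbf s_t^\top+\sigma_n^2I.\end{aligned} \tag{A5}$$

**Lemma 2.** $\hat\Sigma_t-\Sigma_t\prec N^{-1/2}$ *for $t\le T$.*

*Proof.* Fix $s$, and regard $\hat\Sigma_t$ as a function of the standard Gaussians generating $J,u,\xi,\xi'$. A perturbation $\delta J$ acts as an extra drive of norm at most $\sqrt N\|\delta J\|_F$. The gradient of each entry is therefore at most $CB(1+\max|s|)/\sqrt N$. By (G1),

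$$\hat\Sigma_t-\mathbb E[\hat\Sigma_t\mid s]\prec N^{-1/2}.$$

Given $s$ and the two cavity trajectories, $(\tilde x_i(t),\tilde x_i'(t))$ is centered Gaussian. By (A3), its covariance is $\hat\Sigma_t+O_\prec(N^{-1/2})$. The map $\Phi$ is Lipschitz, because Price's theorem expresses its derivatives as averages of products of $\phi,\phi',\phi''$. Hence (A4) gives

$$\mathbb E[\hat\Sigma_{t+1}\mid s]=g^2\,\mathbb E[\Phi(\hat\Sigma_t)\mid s]+\mathbf s_{t+1}\mathbf s_{t+1}^\top+\sigma_n^2I+O_\prec(N^{-1/2}).$$

At $t=0$ this holds without error. It follows that

$$\|\hat\Sigma_{t+1}-\Sigma_{t+1}\|_p\le C\|\hat\Sigma_t-\Sigma_t\|_p+N^{-1/2+o(1)}.$$

Iteration costs a factor $C^T=N^{o(1)}$. ∎

## Appendix B: READOUT SELECTION FOR WEAK INPUT

Assume (5) and put $\kappa=N^{-\min(c,(1-c)/2)}$. Each of $\sigma_s^2$, $N^{-1/2}/\sigma_s$ and $\sqrt{L/N}$ is at most $N^{o(1)}\kappa$.

Take $s'=s$. The matrix $KI$ is a fixed point of the recursion (A5) when the input vanishes. Since $\Phi$ is Lipschitz, Lemma 2 gives

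$$\hat\Sigma_t=KI+O_\prec(\eta),\qquad \eta=\sigma_s^2+N^{-1/2}. \tag{B1}$$

### 1. The signal of every neuron

**Lemma 3.** *For every $\varepsilon>0$, w.h.p.,*

$$\max_i\Big\langle\Big(\bar x_i(T)-\sigma_s\sum_dq^{d/2}z_{id}\hat s_d\Big)^2\Big\rangle\le N^\varepsilon\sigma_s^2\kappa^2 .$$

*Proof.* **Step 1: the nonlinear residual.** As in Refs. [10,11], split off the linear part of $\phi$. Put $\psi(y)=\phi(y)-\beta y$ and $r(t)=\overline{\psi(x(t))}$. The function $\psi$ is odd, $|\psi(y)|\le|y|$, and $|\mathbb E\psi'(\sqrt VZ)|\le C|V-K|$.

Let $X,X'$ be centered and jointly Gaussian, with variances $V,V'$ and covariance $R$. The Hermite expansion of $\mathbb E\psi(X)\psi(X')$ contains only odd orders. Separating the first order and applying Cauchy–Schwarz to the rest gives

$$|\mathbb E\psi(X)\psi(X')|\le C|R|\,|V-K|\,|V'-K|+\frac{|R|^3}{VV'}. \tag{B2}$$

By (A4), $r_i=\overline{\psi(\tilde x_i)}+O_\prec(N^{-1/2})$. Also,

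$$\mathbb E\big[\overline{\psi(\tilde x_i)}^{\,2}\big]=\mathbb E\,\psi(\tilde x_i)\psi(\tilde x_i').$$

Condition on $s$ and the cavity trajectories. Then $V,V'\ge\sigma_n^2$, and $V-K$, $V'-K$, $R$ are $O_\prec(\eta)$ by (B1). Thus (B2) gives

$$\mathbb E\,r_i(t)^2\le N^{o(1)}(\eta^3+N^{-1})\le N^{o(1)}\sigma_s^2\kappa^2. \tag{B3}$$

**Step 2: comparison with a linear network.** Let $m(t)=\beta Jm(t-1)+us(t)$ with $m(0)=0$, and let $\Delta(t)=\overline{\phi(x(t))}-\beta m(t)$. Then

$$\Delta(0)=0,\qquad\Delta(t)=\beta J\Delta(t-1)+r(t),\qquad \bar x(T)-m(T)=J\Delta(T-1).$$

Write $\Delta=\Delta(T-1)$. Since $|\Delta|\le B\max_t|r(t)|$, Eq. (B3) and Markov's inequality give $\langle|\Delta|^2\rangle\le N^{1+\varepsilon/2}\sigma_s^2\kappa^2$ w.h.p.

To pass to individual neurons, form $\Delta^i$ from the cavity trajectories $x^i$ and $m^i$. Equation (A3) applies to both networks, so

$$|\Delta^i-\Delta|\prec1,\qquad \bar x_i(T)-m_i(T)=J_i\cdot\Delta^i+O_\prec(N^{-1/2}).$$

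As $J_i$ is independent of $\Delta^i$,

$$\langle(J_i\cdot\Delta^i)^2\rangle=\Xi_i\,g^2\langle|\Delta^i|^2\rangle/N,$$

where $\Xi_i$ is conditionally a convex combination of squared standard Gaussians. Hence $\max_i\Xi_i\prec1$. Therefore, w.h.p.,

$$\max_i\langle(\bar x_i(T)-m_i(T))^2\rangle\le N^{3\varepsilon/4}\sigma_s^2\kappa^2 .$$

**Step 3: the linear network.** We have $m(T)=\sigma_s\sum_d\beta^d(J^du)\hat s_d$. The definition of the $z_d$ gives

$$Jz_d=\frac g{\sqrt N}\sum_{k\le d}(z_d\cdot v_k)\,z_{k+1}.$$

For $k<d$, $z_d\cdot v_k$ is standard Gaussian. The positive number $z_d\cdot v_d$ has the chi distribution with $N-d$ degrees of freedom. So $J$ acts on the coefficients of the $z_k$ as $g$ times the shift, plus a matrix with entries $O_\prec(N^{-1/2})$.

After fewer than $T$ iterations, $\max_{i,d}|(J^du)_i-g^dz_{id}|\le N^{-1/2+\varepsilon/4}$ w.h.p. Since $g\beta=\sqrt q$ and $N^{-1/2}\le\kappa$, the lemma follows. ∎

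### 2. The noise of every sparse readout

**Lemma 4.** *For every $\varepsilon>0$, w.h.p., all unit vectors $w$ with at most $L$ nonzero entries satisfy*

$$\big|\big\langle(w\cdot(x(T)-\bar x(T)))^2\big\rangle-K\big|\le N^\varepsilon\kappa .$$

*Proof.* We use the net argument for restricted isometries [20]. For each support of size $L$, take a $1/4$-net of its unit sphere with at most $9^L$ points. The union $\mathcal W$ of these nets has at most $(9N)^L$ points. The supremum of the absolute value of a quadratic form on the spheres is at most twice its maximum on $\mathcal W$. It therefore suffices to treat $\mathcal W$.

**Step 1: feedback.** Equations (A2) and (A4), with the independence of $J_i$ and $x^i$, give $\bar x_i(t)\prec\sigma_s$. We have $|w\cdot\bar x|\le\sqrt L\max_i|\bar x_i|$ and $L\sigma_s^2=N^{o(1)}$. Together with (A2), this gives

$$\max_{w\in\mathcal W}\langle Y_w^4\rangle\prec1 .$$

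By (G1), $P(\chi_w>\sqrt{2T}+r)\le e^{-r^2/2}$. A union bound gives $\max_{\mathcal W}\chi_w\prec\sqrt L$.

Put $\phi^w=\phi(x^w(T-1))$. Lemma 1 and Hölder's inequality now yield

$$\max_{w\in\mathcal W}\big\langle\big(j_w\cdot[\phi(x(T-1))-\phi^w]\big)^2\big\rangle^{1/2}\prec\sqrt{L/N}. \tag{B4}$$

Subtracting the noise average cannot increase this error. Up to the error (B4), $w\cdot(x(T)-\bar x(T))$ therefore equals $j_w\cdot(\phi^w-\overline{\phi^w})+w\cdot\xi(T)$. The mean square of the latter is

$$j_w^\top\Gamma^wj_w+\sigma_n^2,\qquad \Gamma^w=\langle\operatorname{Cov}_\xi\phi^w\rangle .$$

**Step 2: the quadratic form.** The matrix $\Gamma^w$ is independent of $j_w$, and $\|\Gamma^w\|\le KB^2$. Apply (G2) with $\tau=2L\log(9N)$. W.h.p., for all $w\in\mathcal W$,

$$\big|j_w^\top\Gamma^wj_w-g^2\operatorname{tr}\Gamma^w/N\big|\le CB^2\sqrt{\tau/N}.$$

Finally, $\operatorname{tr}\Gamma^w=\langle|\phi^w|^2-|\overline{\phi^w}|^2\rangle$. By Lemma 1, $|\phi^w|^2$ differs from $|\phi(x(T-1))|^2$ by at most $2\sqrt NBY_w$. By (A2), $\max_w|\overline{\phi^w}|^2\prec N\sigma_s^2$. Equation (B1) then gives

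$$\max_{w\in\mathcal W}\big|g^2\operatorname{tr}\Gamma^w/N-(K-\sigma_n^2)\big|\prec\eta .$$

Each of the three error bounds is $O_\prec(\kappa)$. ∎

### 3. Proof of Theorem 1

For $w$ supported on $S$, let $\mathcal E(w)^2$ be the mean-square error in Eq. (3). Orthogonality gives

$$\mathcal E(w)^2=\langle(w\cdot\bar x-\hat s_d)^2\rangle+\langle(w\cdot(x-\bar x))^2\rangle .$$

Define $\mathcal E^\circ(w)$ in the same way for the surrogate (6). Its second term is $K|w|^2$.

Use Lemmas 3 and 4, together with $\sum_i|w_i|\le\sqrt L|w|$ and $L\sigma_s^2=N^{o(1)}$. For every $\varepsilon>0$, w.h.p. and simultaneously for all $S,w,d$,

$$|\mathcal E(w)-\mathcal E^\circ(w)|\le N^\varepsilon\kappa|w|\le K^{-1/2}N^\varepsilon\kappa\,\mathcal E^\circ(w).$$

Minimize over $w$ and take $\varepsilon$ small. Both minima lie in $[0,1]$, so the theorem follows. ∎

### 4. Proof of Theorem 2 and the Corollary

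Since $TN^{-\delta}\to0$, it suffices to treat the surrogate. Put $\lambda_d=\mu^2q^{-d}$ and $h_d^*=M_d^*/(1-M_d^*)$. Equation (9) says that $\sum_dq^{-d}h_d^*=A$. Hence

$$\mu^2A=\sum_d\lambda_dh_d^*=\sum_dM_d^*(1-M_d^*)\le\frac1{1-\sqrt q}. \tag{B5}$$

The last step sums the geometric sequence $1-M_d^*$ over the delays with $M_d^*>0$. Fix a small $\varepsilon>0$.

**Upper bound.** Let $Q_i=\sum_dz_{id}^2$, $\tau=2(1+\varepsilon)\ell$ and $\vartheta=1/(2+\varepsilon)$. Since $T=o(\ell)$,

$$\mathbb E(Q_i-\tau)_+\le\vartheta^{-1}(1-2\vartheta)^{-T/2}e^{-\vartheta\tau}=o(L/N).$$

By Markov's inequality, w.h.p. every $S$ of size $L$ satisfies

$$\sum_{i\in S}Q_i\le L\tau+\sum_{i\le N}(Q_i-\tau)_+\le2(1+2\varepsilon)L\ell .$$

With $h_d=H_{dd}$, this reads

$$\sum_dq^{-d}h_d\le(1+2\varepsilon)A. \tag{B6}$$

The inequality $[(I+H)^{-1}]_{dd}\ge1/(1+H_{dd})$ gives $M_d^\circ(S)\le y_d:=h_d/(1+h_d)$. We claim that

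$$(M_d^*-\lambda_dh_d^*)-(y_d-\lambda_dh_d)\ge(y_d-M_d^*)^2. \tag{B7}$$

If $\lambda_d<1$, the left side equals $(y_d-M_d^*)^2/(1-y_d)$. If $\lambda_d\ge1$, then $M_d^*=0$ and the left side is at least $h_d-y_d=y_d^2/(1-y_d)$. This proves the claim.

Summing (B7) and using (B5) and (B6) gives

$$\sum_dy_d+\sum_d(y_d-M_d^*)^2\le\sum_dM_d^*+\frac{2\varepsilon}{1-\sqrt q}. \tag{B8}$$

**Lower bound.** Use the rule (10), and let $S_d$ be the $n_d=\lfloor p_dL\rfloor$ neurons taken from pool $d$. Complete their union arbitrarily to a set $S$ of size $L$.

The number of neurons in pool $d$ with $z_{id}\ge\sqrt{2(1-\varepsilon)\ell}$ is binomial with mean $Le^{\varepsilon\ell-o(\ell)}$. W.h.p. it exceeds $L$ in every pool. For $n_d\ge1$, the readout $w_d=n_d^{-1/2}\mathbf 1_{S_d}$ then satisfies

$$(w_d\cdot z_d)^2\ge2(1-\varepsilon)\ell\,n_d .$$

The vector $w_d$ is independent of $z_{d'}$ for $d'\ne d$. The interference $\sigma_s^2\sum_{d'\ne d}q^{d'}(w_d\cdot z_{d'})^2$ therefore has mean at most $\sigma_s^2/(1-q)$. As $T\sigma_s^2\to0$, w.h.p. it is below $\varepsilon K$ for every $d$.

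Rescaling $w_d$ optimally gives $M_d^\circ(S)\ge h/(1+h)$, where

$$h=\frac{1-\varepsilon}{1+\varepsilon}\,\frac{2\ell\sigma_s^2}{K}\,q^dn_d\ \ge\ (1-2\varepsilon)h_d^*-\frac{2\ell\sigma_s^2}{K}q^d .$$

This also holds when $n_d=0$. The last term sums to $o(1)$, and $h\mapsto h/(1+h)$ is 1-Lipschitz. The factor $1-2\varepsilon$ costs at most $\frac{2\varepsilon}{1-2\varepsilon}M_d^*(1-M_d^*)$ at delay $d$. By (B5),

$$\sum_dM_d^\circ(S)\ge\sum_dM_d^*-C\varepsilon-o(1).$$

Letting $\varepsilon\to0$ proves part 2. For a maximizer, (B8) then forces both $\sum_d(y_d-M_d^\circ)$ and $\sum_d(y_d-M_d^*)^2$ to tend to zero. This proves part 3. For part 1, (B6) gives $h_d\le(1+2\varepsilon)Aq^d$, and the same construction with $n_d=L$ gives the matching lower bound. ∎

For the Corollary, $A\asymp\log N$. Write $\mu=q^{d_*/2}$. Equation (B5) forces $d_*\to\infty$. We also have $d_*\le T$ for large $N$, since otherwise the term $d=T-1$ in Eq. (9) would exceed $A$.

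Some delay therefore has $1\le d_*-d<2$, and it contributes at least $q(1-\sqrt q)$ to (B5). Thus $\mu^2A\asymp1$, which gives $d_*=\log A/\log(1/q)+O(1)$. Finally, $\sum_dM_d^*=d_*+O(1)$. ∎

## Appendix C: THE UPPER BOUND AT FIXED INPUT VARIANCE

We prove Theorem 3. Put $\theta=g^2/(g^2+\sigma_n^2)$.

### 1. Decay of the population signal

Fix $1\le d<T$, and let $s'$ be $s$ with the sign of $s(T-d)$ reversed. For the pair $(s,s)$, the recursion (A5) depends only on the squared inputs. Hence $(s,s)$ and $(s',s')$ give the same diagonal entry $V_t$ and the same off-diagonal entry $R_t$ of $\Sigma_t$. The pair $(s,s')$ gives the same $V_t$ and an off-diagonal entry $R_t'$.

Let $F_t(R)=\mathbb E\phi(X)\phi(X')$ for centered Gaussians with variance $V_t$ and covariance $R$. By the Hermite expansion, $F_t$ is a series in odd powers of $R$ with nonnegative coefficients. Induction gives $|R_t'|\le R_t$.

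Put $D_t=R_t-R_t'$ and $\nu_t=V_t-R_t$. Then

$$\nu_{t+1}=\sigma_n^2+g^2[F_t(V_t)-F_t(R_t)]\in[\sigma_n^2,\ \sigma_n^2+g^2].$$

Convexity of $F_t$ on $[0,V_t]$ gives

$$g^2F_t'(R_t)\,\nu_t\le\nu_{t+1}-\sigma_n^2\le\theta\,\nu_{t+1}.$$

For $t\ge T-d$, we have $D_{t+1}=g^2[F_t(R_t)-F_t(R_t')]\le g^2F_t'(R_t)D_t$. Thus $D_t/\nu_t$ contracts by the factor $\theta$ at each step. Since $D_{T-d}=2s(T-d)^2$,

$$\langle D_T\rangle\le2\sigma_s^2(1+g^2/\sigma_n^2)\,\theta^d. \tag{C1}$$

Let $b_d=\langle\phi(x(T-1))\hat s_d\rangle$. The sign reversal preserves the law of the input, so

$$b_d=\tfrac12\Big\langle\Big(\overline{\phi(x(T-1))}-\overline{\phi(x'(T-1))}\Big)\hat s_d\Big\rangle .$$

Apply Cauchy–Schwarz, expand the square, and use Lemma 2 for the three pairs. This gives

$$g^2|b_d|^2/N\le\tfrac12\langle D_T\rangle+O_\prec(N^{-1/2}). \tag{C2}$$

### 2. The best neurons

Let $a_{id}=\langle x_i(T)\hat s_d\rangle$. Then $a_{i0}=\sigma_su_i$. For $d\ge1$, Eq. (A3) gives

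$$a_{id}=J_i\cdot b_d^i+O_\prec(N^{-1/2}),\qquad |b_d^i-b_d|\prec1,$$

where the cavity version $b_d^i$ is independent of $J_i$. A Gaussian union bound gives $|J_i\cdot b_d^i|\le2g|b_d^i|\sqrt{(\log N)/N}$ for all $i,d$, w.h.p.

Since $\theta^T=N^{-o(1)}$, all the error terms are negligible compared with $\theta^d$. Equations (C1) and (C2) thus give, w.h.p.,

$$\max_ia_{id}^2\le C\theta^d\log N\qquad\text{for all }d<T.$$

The last noise term ensures $\langle(w\cdot x(T))^2\rangle\ge\sigma_n^2|w|^2$. For every $S$, therefore,

$$M_d(S)\le\min\Big(1,\ \sigma_n^{-2}\sum_{i\in S}a_{id}^2\Big)\le\min\big(1,\ C|S|\theta^d\log N\big).$$

Summing over $d$ proves Eq. (12). ∎

## Appendix D: DELAY LINES IN CAUCHY NETWORKS

We prove Theorem 4. Put $\omega=\log\log N$, $\Lambda=\omega^2$ and $\tau=(\log N)^{-4}$.

Call a weight *large* if its modulus exceeds 1. Call row $i$ *regular* if

$$\sum_{j:\,|J_{ij}|\le1}|J_{ij}|\le C_0\log N,\qquad \sum_{j:\,\tau<|J_{ij}|\le1}|J_{ij}|\le C_0\omega,\qquad \sum_{j:\,|J_{ij}|\le\tau}J_{ij}^2\le C_0\tau. \tag{D1}$$

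The density of $|J_{ij}|$ at $y$ is at most $\min(N/\gamma,\ \gamma/(Ny^2))$. The three sums therefore have means $O(\log N)$, $O(\omega)$ and $O(\tau)$, also conditionally on the large weights. By Markov's inequality, we can fix $C_0$ so that a row is regular with conditional probability at least $1/2$.

### 1. The background input stays small

Let $I_i(t)=\sum_{j:\,|J_{ij}|\le1}J_{ij}\phi(x_j(t-1))$. Feedback could in principle align the activities with row $i$ and make this sum large. However, the network receives information about that row only through $T$ noisy numbers. A change of measure makes this precise.

**Lemma 5.** *W.h.p., for every regular row $i$, the event $\mathcal B_i=\{\max_{t\le T}|I_i(t)|>C_0\omega+1\}$ satisfies $\langle\mathbf 1_{\mathcal B_i}\rangle\le1/N$.*

*Proof.* Condition on everything except $\xi_i(1),\dots,\xi_i(T)$ and the signs of the non-large weights in row $i$. Suppose the row is regular. Let $P$ be the joint law of these signs and the trajectory. Let $P_0$ be the corresponding law when $I_i(t)$ is deleted from the equation for $x_i(t)$.

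Under $P_0$, the trajectory is independent of the signs, which are independent and uniform. The weights with modulus in $(\tau,1]$ contribute at most $C_0\omega$ to $|I_i(t)|$. Hoeffding's inequality for the remaining weights gives

$$P_0(\mathcal B_i)\le2T\exp\big(-(\log N)^4/(2C_0)\big).$$

Write $\zeta(t)$ for the noise of neuron $i$ under $P_0$. Given the signs, $I_i(t)$ is determined by the past. Hence

$$\frac{dP}{dP_0}=\exp\sum_{t\le T}\frac{2I_i(t)\zeta(t)-I_i(t)^2}{2\sigma_n^2}.$$

By (D1), $|I_i(t)|\le C_0\log N$. Integrating successively over $\zeta(T),\dots,\zeta(1)$ gives

$$\mathbb E_0(dP/dP_0)^2\le\exp\big(TC_0^2(\log N)^2/\sigma_n^2\big)=\exp\big(o((\log N)^3)\big).$$

By Cauchy–Schwarz, $P(\mathcal B_i)\le N^{-3}$ for large $N$. Markov's inequality and a union bound over $i$ finish the proof. ∎

### 2. A long path exists

We single out two types of neurons, both with regular rows.

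- A *head* has no large incoming weight and has $u_i\ge\Lambda$.
- A *relay* has exactly one large incoming weight, which is at least $\Lambda$, and has $|u_i|\le1$. The source of that weight is its *parent*.

Types are independent across neurons. A neuron is a head with probability $N^{-o(1)}$ and a relay with probability $\asymp1/\Lambda$. W.h.p. there are at least $N^{3/4}$ heads, and the fraction $p$ of relays satisfies $p\asymp1/\Lambda$. Given the types, the parents are independent and uniform, by permutation symmetry within each row.

Let $E_0$ consist of $\lfloor N^{3/4}\rfloor$ heads. Let $E_k$ be the set of relays whose parent lies in $E_{k-1}$. These sets are disjoint. Given $E_0,\dots,E_{k-1}$, the unused relays have independent parents, uniform outside $E_0\cup\dots\cup E_{k-2}$.

Suppose that each earlier ratio $|E_j|/|E_{j-1}|$ lies in $[p/2,2p]$. Then only $O(N^{3/4})$ neurons have been used, so $|E_k|$ is binomial with mean $(1+o(1))p|E_{k-1}|$. Because $L\log\Lambda\le\frac23\log N$, for $k\le L$ this mean is at least

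$$N^{3/4}(p/2)^L\ge N^{1/12-o(1)}.$$

By Chebyshev's inequality, the next ratio also lies in $[p/2,2p]$, except with probability $N^{-1/12+o(1)}$. Hence $E_L$ is nonempty w.h.p. Following parents back from a point of $E_L$ gives a head $i_0$ and distinct relays $i_1,\dots,i_L$ with $W_k=J_{i_ki_{k-1}}\ge\Lambda$.

### 3. The path transmits the sign of the input

Fix a network that contains this path and satisfies Lemma 5. Probabilities now refer to input and noise. We have

$$x_{i_0}(t)=u_{i_0}s(t)+\rho_0(t),\qquad x_{i_k}(t)=W_k\phi(x_{i_{k-1}}(t-1))+\rho_k(t).$$

Here $\rho_0=I_{i_0}+\xi_{i_0}$, and $\rho_k=I_{i_k}+u_{i_k}s+\xi_{i_k}$ for $k\ge1$.

There are at most $T^2$ pairs $(k,t)$. Lemma 5 and Gaussian tails show that all $|\rho_k(t)|\le C\omega$ with probability $1-o(1)$. Together with the first bound in (D1), Lemma 5 also gives $\langle\rho_k(t)^2\rangle\le C\omega^2$.

Fix $1\le d\le L$. With probability $1-o(1)$, we also have $|s(T-d)|\ge\omega^{-1/2}$. Then $x_{i_0}(T-d)$ has the sign of $\hat s_d$ and modulus at least $\omega^{3/2}/2$.

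The same holds for $x_{i_k}(T-d+k)$ for all $k\le d$, by induction. Indeed, for large $N$ the parent's output has modulus at least $1/2$, and $\Lambda/2-C\omega\ge\omega^{3/2}/2$.

It follows that $\phi(x_{i_{d-1}}(T-1))-\operatorname{sgn}\hat s_d$ tends to zero in probability. It is bounded, so it also tends to zero in mean square. So does $\rho_d(T)/W_d$. Therefore, uniformly in $d$,

$$\big\langle\big(x_{i_d}(T)/W_d-\operatorname{sgn}\hat s_d\big)^2\big\rangle=o(1).$$

For $S=\{i_1,\dots,i_L\}$, this gives $M_d(S)\ge\langle|\hat s_d|\rangle^2-o(1)=2/\pi-o(1)$. ∎

## References

[1] H. Jaeger, GMD Report 148 (2001).

[2] W. Maass, T. Natschläger, and H. Markram, Neural Comput. **14**, 2531 (2002).

[3] H. Jaeger, *Short term memory in echo state networks*, GMD Report 152 (2002).

[4] J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, Sci. Rep. **2**, 514 (2012).

[5] J. Schuecker, S. Goedeke, and M. Helias, Phys. Rev. X **8**, 041029 (2018); T. Haruna and K. Nakajima, Phys. Rev. E **100**, 062312 (2019).

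[6] S. Takasu and T. Aoyagi, *Neuronal correlations shape the scaling behavior of memory capacity and nonlinear computational capability of reservoir recurrent neural networks*, arXiv:2504.19657.

[7] X. Dutoit et al., *Pruning and regularization in reservoir computing*, Neurocomputing **72**, 1534 (2009).

[8] J. Chen et al., *Local information processing capacity: anatomy of computation in neuromorphic systems*, arXiv:2611.05959.

[9] D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, Phys. Rev. Lett. **131**, 118401 (2023).

[10] X. Shen and Y. Hu, arXiv:2508.05288.

[11] D. G. Clark, *Linear equivalence of nonlinear recurrent neural networks*, arXiv:2604.23489.

[12] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988); L. Molgedey, J. Schuchhardt, and H. G. Schuster, Phys. Rev. Lett. **69**, 3717 (1992).

[13] D. P. Palomar, J. M. Cioffi, and M. A. Lagunas, IEEE Trans. Signal Process. **51**, 2381 (2003).

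[14] Ł. Kuśmierz, S. Ogawa, and T. Toyoizumi, Phys. Rev. Lett. **125**, 028101 (2020).

[15] S. Ganguli, D. Huh, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA **105**, 18970 (2008); M. S. Goldman, Neuron **61**, 621 (2009).

[16] T. Toyoizumi, Neural Comput. **24**, 2678 (2012).

[17] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in Lecture Notes in Math. 1206 (Springer, 1986); K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. 1 (Elsevier, 2001).

[18] B. Laurent and P. Massart, Ann. Statist. **28**, 1302 (2000), Lemma 1.

[19] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[20] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, Constr. Approx. **28**, 253 (2008).
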